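# Universality of Alignment in Attention: Linear Mode Connectivity for Almost Every Pair of Wide Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Transformers are linearly mode connected modulo symmetry if one of them can be reparameterized, without changing its function, so that the loss stays low on the segment joining them. Experiments can exhibit such an alignment but cannot exclude one, and existing guarantees concern permutations and particular weight distributions. We analyze the full symmetry group of attention, with no assumption on training. Take almost any pair of pre-norm Transformers, with absolute or rotary positional encoding (RoPE), and any threshold network of the same depth and polynomially smaller width. We prove that some alignment makes every interpolant, outside two exponentially short end intervals, reproduce the logits of that network on all inputs. Interior barriers in test loss can therefore be removed whenever the task admits a small threshold network, and ruling this out at all polynomial sizes would prove a lower bound against $\mathsf{TC}^0$. For RoPE and finite data, we also control the end intervals. With parallel blocks, the optimal error barrier is zero for almost every pair of polynomial width. With sequential blocks, it is at most one example for noise-stable networks whose number of heads is linear in the sample size.

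## 1. Introduction

Averaging the weights of two independently trained networks usually destroys both. After a suitable reparameterization the average often works well, and this is commonly read as evidence that the two networks found the same solution.

**Linear Mode Connectivity.** For a loss $\mathcal L$, the barrier between two parameters is
$$B(\theta_A,\theta_B)=\sup_{t\in[0,1]}\big[\mathcal L((1-t)\theta_A+t\theta_B)-(1-t)\mathcal L(\theta_A)-t\mathcal L(\theta_B)\big].$$
Linear mode connectivity (LMC) means that this quantity is small (Frankle et al., 2020). Entezari et al. (2022) conjectured that trained networks satisfy LMC after a permutation of neurons. Ferbach et al. (2024) proved this for two-layer mean-field networks. They also treated deep networks with independent neuron weights, at widths that grow as an iterated exponential of the depth. Zhan et al. (2025) obtained rates in a two-layer teacher–student model. Without distributional assumptions, Kuditipudi et al. (2019) joined dropout-stable networks by paths made of several segments.

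**Functional Equivalence in Attention.** Attention has continuous symmetries as well as permutations. Tran et al. (2025) determined them for a generic layer, and Tran et al. (2026) showed that RoPE (Su et al., 2024) reduces the query–key symmetries to a commutative group. Konda (2026) studies the corresponding question for deep decoders.

**Alignment Algorithms.** Weight matching (Ainsworth et al., 2023) selects a symmetry that brings two sets of weights close together. With an attention version of this method, Tran et al. (2026) observed LMC on small tasks and persistent barriers on large ones. They pointed out that a failed search does not exclude a better alignment, and asked for a provable account of when LMC exists. Theus et al. (2025) reached low barriers by optimizing symmetries on data, and Li and Shen (2026) studied alignment at the scale of a billion parameters. In the other direction, Zhao et al. (2025) showed that rescaling symmetries can make barriers arbitrarily large.

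**Contribution.** We show that the symmetry group of attention is expressive enough to install a new network along the interpolation path. The paper is organized as follows.

1. Section 2 defines the architecture and its symmetry group.
2. Section 3 shows that a symmetry adds freely programmable terms to the interpolated scores and values, while everything else stays bounded.
3. Section 4 presents the main result, a universality theorem for aligned interpolation, and its consequences for the existence and non-existence of LMC.
4. Section 5 establishes LMC along the whole segment on finite data.

The main theorem is in the spirit of universality results for pruning (Malach et al., 2020) and for tuning normalization layers (Giannou et al., 2023). Here the adjustable parameters have no effect on either of the two given functions. The use of a distinguished token to turn an attention head into a neuron is due to earlier work (see Huben and Morris, 2023). Complete proofs are in the Appendix.

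## 2. Parameter Space and Symmetry Group of Transformers

**The Transformer and its Parameter Space.** Fix a vocabulary of size $V\ge2$ that contains a start token $*$. A *context* is a sequence $x=(x_0,\dots,x_r)$ with $1\le r<\ell$, $x_0=*$, and $x_j\ne *$ for $j\ge1$. The model has $L$ layers, $h$ heads per layer, even head dimension $d_h$, and token dimension $d\ge d_h$. Vectors are rows. For a fixed $\varepsilon_0>0$, put
$$\nu(z)=(\|z\|^2/d+\varepsilon_0)^{-1/2},\qquad \operatorname{Norm}(z)=\nu(z)z.$$

We consider two positional encodings.

- With learned absolute encoding (APE), $z^0_j=e_{x_j}+p_j$ and $R_\delta=I$.
- With RoPE, $z_j^0=e_{x_j}$ and $R_\delta$ is block diagonal. Its blocks are rotations by $\delta\varphi_1,\dots,\delta\varphi_{d_h/2}$, where the frequencies are distinct elements of $(0,\pi)$.

Layer $l$ sets $u_j=\operatorname{Norm}(z^{l-1}_j)$ and computes
$$\operatorname{MHA}(u)_j=\sum_{i=1}^h\sum_{j'\le j}\alpha^i_{jj'}\,u_{j'}W_i^V(W_i^O)^\top,\qquad \alpha^i_{j\,\cdot}=\operatorname{softmax}\big[u_jW_i^QR_{j-j'}(W_i^K)^\top u_{j'}^\top\big]_{j'\le j}.$$
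With $\tilde z_j=z_j^{l-1}+\operatorname{MHA}(u)_j$, its output is
$$z^l_j=\tilde z_j+F^l(\operatorname{Norm}(\tilde z_j))\quad\text{(sequential block)},\qquad z^l_j=\tilde z_j+F^l(u_j)\quad\text{(parallel block)}.$$
The feedforward map $F^l$ may be any map that is jointly continuous in its input and its Euclidean parameters. This covers ReLU, GELU and SwiGLU blocks of any width. The logits are
$$f_\theta(x)=\gamma\operatorname{Norm}(z_r^L)W^U\in\mathbb R^k,\qquad\gamma>0.$$
The parameter $\theta$ collects all embeddings, weights and the gain $\gamma$, with no weight tying. "Almost every" refers to Lebesgue measure.

**Symmetry Group.** For APE, let $\mathfrak h$ be the algebra of all $d_h\times d_h$ matrices. For RoPE, let it be the algebra of block-diagonal matrices with blocks $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. In both cases $\mathfrak h$ commutes with every $R_\delta$. A head is therefore unchanged by
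$$(W^Q,W^K,W^V,W^O)\mapsto(W^QM,\ W^KM^{-\top},\ W^VM',\ W^OM'^{-\top})$$
for invertible $M\in\mathfrak h$ and $M'\in\mathrm{GL}(d_h)$. Together with head permutations, these maps form the groups $G_{\rm Att}$ and $G_{\rm RoPE}$ of Tran et al. (2025; 2026).

Let $G$ be the product of these groups over the layers and of the rescalings $(\gamma,W^U)\mapsto(\kappa\gamma,W^U/\kappa)$, $\kappa>0$. It preserves the logits and all states $z_j^l$. For $g\in G$, write
$$\theta_t=(1-t)\theta_A+t\,g\theta_B,\qquad s=t(1-t).$$
The optimal barrier is $B_G(\theta_A,\theta_B)=\inf_{g\in G}B(\theta_A,g\theta_B)$. Our upper bounds remain valid for any larger symmetry group.

**Remark 2.1.** Trainable gain vectors in the normalizations cause no difficulty. If their entries are nonzero, a further symmetry makes the gains of $\theta_B$ equal to those of $\theta_A$. The common gains can then be absorbed into the following matrices, and this commutes with interpolation. In the same way, we assume $\gamma_A=\gamma_B=1$ before $g$ is applied.

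## 3. How Symmetry Alters the Interpolation Path

### 3.1 Injected Terms

A symmetry cancels at the two endpoints, but it survives in the products that mix a matrix of $\theta_A$ with a matrix of $\theta_B$. We suppress the head index.

**Lemma 3.1.** *Choose $Z\in\mathfrak h$ and $Y\in\mathbb R^{d_h\times d_h}$ for each head. There is $g\in G$, acting only within heads, such that*
$$\begin{aligned}
W_t^QR_\delta(W_t^K)^\top&=s\,W_B^QZR_\delta(W_A^K)^\top+E^{QK}_\delta(t),\\
W_t^V(W_t^O)^\top&=s\,W_B^VY(W_A^O)^\top+E^{VO}(t).
\end{aligned}$$
*Each remainder has the form $(1-t)^2E_A+t^2E_B+O(s)$, where $E_A,E_B$ are the corresponding products at the endpoints. The implied constant does not depend on $Z$ or $Y$.*

We call the first terms *injected* and the remainders *background*. The *injected output* of a head is the average of its injected values under its actual attention weights. It lies in the *output space* of the head, which is the row space of $(W_A^O)^\top$.

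Normalized vectors have norm at most $\sqrt d$, and attention weights sum to one. Hence **the background scores, background outputs and feedforward outputs are bounded uniformly in $t$, $Z$ and $Y$.**

### 3.2 Programming a Head

A head *reads* the vectors $\xi_1,\dots,\xi_m\in\mathbb R^d$ if both linear maps
$$Z\mapsto\big(\xi_aW_B^QZR_\delta(W_A^K)^\top\xi_b^\top\big)_{a,b,\delta},\qquad Y\mapsto\big(\xi_aW_B^VY\big)_a$$
are surjective. Here $0\le\delta<\ell$ for RoPE, and the index $\delta$ is omitted for APE. On such vectors we can prescribe any table of injected scores, and any table of injected values in the output space.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_m$ be linearly independent. Assume $d_h\ge m$ for APE, or $d_h\ge2\ell m^2$ for RoPE. Then the head reads these vectors for almost every $(W_B^Q,W_A^K,W_B^V)$. For the second map alone, $d_h\ge m$ suffices in both cases.*

Thus the smaller symmetry group of RoPE costs only a polynomial factor in head dimension.

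## 4. Universality of Aligned Interpolation

### 4.1 The Main Result

Encode a context by the bits $\mathbb 1[x_j=a]$ for APE, or $\mathbb 1[x_{r-\delta}=a]$ for RoPE. Here $a\ne *$, and a bit is zero when its position is absent. There are at most $\ell V$ bits, and they determine the context.

A *threshold network* $\Phi$ passes these bits through hidden layers of gates. Each gate indicates whether an affine function of the preceding layer is positive. The output $\Phi(x)\in\mathbb R^k$ is an affine function of the last layer. All weights are arbitrary reals.

**Theorem 4.1.** *Let $w\ge\ell V$, $0<\varepsilon\le R$ and $0<\tau<1/2$. Put*
$$J=\big\lceil(4R/\varepsilon)\log(1/\tau)\big\rceil,\qquad m=w+J+2.$$
*Consider either type of block, and assume that*

**1.** *$h\ge m$ and $d_h>2k$; and*

**2.** *$d_h\ge2m$ for APE, or $d_h\ge2\ell m^2$ for RoPE.*

*Then almost every pair $(\theta_A,\theta_B)$ has the following property. For every threshold network $\Phi$ with $L-1$ hidden layers of width at most $w$ and outputs in $[-R,R]^k$, there is $g\in G$ such that*
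$$\|f_{\theta_t}(x)-\Phi(x)\|_\infty\le\varepsilon\qquad\text{for all contexts }x\text{ and all }t\in[\tau,1-\tau].$$

The proof is given in Appendix B. Each programmed head represents one gate and attends to the start token exactly when that gate fires. The injected output of each layer dominates everything computed before it, so the original weights serve only as wiring. A further $J$ heads measure $s$ and remove the dependence of the logits on $t$.

There are about $(V-1)^{\ell-1}$ contexts, while the required width is polynomial in $\ell$, $V$ and $w$. The alignment is explicit: it is obtained by solving linear systems and choosing large scale factors.

### 4.2 Existence and Non-Existence of Connectivity

Let $\mathcal L$ be the cross-entropy under any distribution of contexts and labels. Let $\mathcal L^*$ be its infimum over the threshold networks of Theorem 4.1. Cross-entropy is $2$-Lipschitz in the supremum norm of the logits, which gives the following.

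**Corollary 4.2.** *Under the assumptions of Theorem 4.1, almost every pair satisfies*
$$\inf_{g\in G}\ \sup_{t\in[\tau,1-\tau]}\mathcal L(\theta_t)\le\mathcal L^*+2\varepsilon.$$

**Existence.** Suppose some threshold network of the stated size performs as well as both endpoints. Then some alignment has test-loss barrier at most $2\varepsilon$ on $[\tau,1-\tau]$. With $\tau=1/24$, this covers the entire 25-point evaluation grid of Tran et al. (2026).

For the empirical distribution of $N$ contexts and $L\ge2$, width $\max(N,\ell V)$ is enough to realize any logits, using one gate per context. More generally, fixed-depth Transformers of logarithmic precision have threshold circuits of constant depth and polynomial size (Merrill and Sabharwal, 2023). The hypothesis thus says that the two models are overparameterized relative to the task.

**Non-existence.** Consider a family of binary classification tasks indexed by $\ell$. Suppose one proves that, at every fixed depth and every sufficiently large polynomial size, a set of pairs of positive measure has midpoint loss at least a fixed $\alpha>0$ under all alignments. Then the task is not in $\mathsf{TC}^0$. Indeed, a constant-depth threshold circuit of polynomial size would give $\mathcal L^*\le e^{-R}$, contradicting Corollary 4.2 for large $R$ and small $\varepsilon$. To our knowledge, no such lower bound is known for any problem in $\mathsf{NP}$.

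**Remark 4.3.** The theorem also applies to untrained networks and to networks trained on unrelated tasks. A good midpoint obtained by unrestricted optimization over $G$ is therefore not, on its own, evidence that the endpoints use the same mechanism. Moreover, a party who knows $\theta_A$ can choose the behavior of the merged model while submitting weights that compute exactly the same function as $\theta_B$.

## 5. Linear Mode Connectivity along the Whole Segment

Theorem 4.1 leaves two short intervals in which the injected network takes over from an endpoint. We now control them for RoPE on finite data. Fix $N$ distinct contexts $x$ with labels $\operatorname{lab}(x)\in[k]$. Let $\operatorname{Err}(\theta)$ be the fraction of them for which the label is not the unique largest logit.

### 5.1 Parallel Blocks

The parallel layout is used, for example, in PaLM (Chowdhery et al., 2023). It includes attention-only networks. Let $n\le N\ell$ be the number of distinct nonempty prefixes of the data, including $(*)$ and the contexts themselves.

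**Theorem 5.1.** *Consider RoPE Transformers with $L\ge2$ parallel blocks. Assume that*

**1.** *each $F^l$ is jointly real analytic and vanishes identically for some value of its parameters; and*

**2.** *$h\ge2n$ and $d_h\ge\max(8\ell V^2,\,6nV,\,2k)$.*

*Then, for almost every pair and every labeling, the error barrier satisfies $B_G(\theta_A,\theta_B)=0$. If both endpoints have zero error, some $g\in G$ gives zero error at every $t\in[0,1]$. If the final normalization is omitted, then $B_G=0$ also for the cross-entropy.*

No condition on norms, margins or training appears. In the proof (Appendix C.2), the layers are taken over from the last to the first as $t$ leaves an endpoint. Each layer is programmed to respond in the same way to the original state and to its replacement, so later transitions cannot disturb the prediction.

### 5.2 Sequential Blocks

In a sequential block, the feedforward map reacts nonlinearly to the injected output, and the preceding argument fails. We instead take over one example at a time.

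For a set $I$ of first-layer heads, allow their attention matrices to be replaced by arbitrary causal row-stochastic matrices. Let $\operatorname{Err}_I(\theta)$ be the fraction of examples that are misclassified under at least one such replacement. Define
$$\sigma_N(\theta)=\min_{|I|=N}\operatorname{Err}_I(\theta)-\operatorname{Err}(\theta).$$
This is an analogue of the dropout stability of Kuditipudi et al. (2019), restricted to $N$ heads of one layer.

**Theorem 5.2.** *Consider RoPE Transformers of any depth with either type of block. Assume $h\ge N$ and $d_h\ge\max(8\ell V^2,2k)$. Then, for almost every pair and every labeling, the error barrier satisfies*
$$B_G(\theta_A,\theta_B)\le\max\{\sigma_N(\theta_A),\sigma_N(\theta_B)\}+\frac1N.$$
*Only symmetries of the first attention layer are needed.*

The proof is in Appendix C.3. The head dimension here does not depend on $N$.

**Remark 5.3.** Suppose every correctly classified example stays correct when each output vector of the first attention layer is perturbed by at most $\eta\sqrt d$. Let $W^V,W^O$ be the concatenated matrices of that layer. Then
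$$\sigma_N(\theta)=0\qquad\text{whenever}\qquad h\ge\max\big(N,\ 4NV\|W^V\|_{\rm op}^2\|W^O\|_{\rm op}^2/\eta^2\big).$$
To see this, note that the numbers $\sum_a\|\operatorname{Norm}(e_a)W_i^V\|^2$ add up over $i$ to at most $Vd\|W^V\|_{\rm op}^2$. The $N$ smallest account for at most a fraction $N/h$ of the total. Changing the attention weights of a head moves its averaged value by at most twice the largest norm of its values, and the claim follows.

**Remark 5.4.** Large $d$ and $d_h$ alone do not give connectivity. Take $L=h=1$, $F^1=0$, and different labels for $(*,a)$ and $(*,a,a)$. The final state depends on the context only through the attention weight on $*$. The difference between the two weights is $G$-invariant, and the error is at least $1/2$ where it vanishes. RoPE allows the scores of $*$ at offsets one and two to be chosen freely, so both signs occur on open sets of zero-error networks. Pairs with opposite signs have $B_G\ge1/2$.

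## 6. Conclusion

**Conclusion.** The symmetries of attention leave a Transformer unchanged, yet they control its interpolations with almost any other Transformer of sufficient width. This yields LMC at polynomial width without any analysis of training. It also shows that a general proof of interior barriers would require circuit lower bounds.

**Limitation and Future Work.** Our bound on population loss excludes the two end intervals, and our bounds on the whole segment concern finite data. We do not know whether the two terms in Theorem 5.2 can be removed. The head dimensions we require exceed those used in practice, so the results do not decide the particular large-scale experiments of Tran et al. (2026). Finally, the alignments can be very badly conditioned. A notion of LMC meant to measure the similarity of two solutions should restrict the conditioning of the alignment, and the dependence of the optimal barrier on such a restriction remains open.

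## References

Ainsworth, S. K., Hayase, J., and Srinivasa, S. Git re-basin: Merging models modulo permutation symmetries. *ICLR*, 2023.

Chowdhery, A., et al. PaLM: Scaling language modeling with pathways. *JMLR*, 24, 2023.

Entezari, R., Sedghi, H., Saukh, O., and Neyshabur, B. The role of permutation invariance in linear mode connectivity of neural networks. *ICLR*, 2022.

Ferbach, D., Goujaud, B., Gidel, G., and Dieuleveut, A. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

Frankle, J., Dziugaite, G. K., Roy, D. M., and Carbin, M. Linear mode connectivity and the lottery ticket hypothesis. *ICML*, 2020.

Giannou, A., Rajput, S., and Papailiopoulos, D. The expressive power of tuning only the normalization layers. *COLT*, 2023.

Huben, R. and Morris, V. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

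Konda, P. V. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

Kuditipudi, R., et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

Li, T. and Shen, Z. Scaling linear mode connectivity and merging to billion parameter pretrained Transformers. arXiv:2606.23607, 2026.

Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

Merrill, W. and Sabharwal, A. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11, 2023.

Su, J., et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

Theus, A., et al. Generalized linear mode connectivity for transformers. arXiv:2506.22712, 2025.

Tran, H. V., et al. Equivariant neural functional networks for transformers. *ICLR*, 2025.

Tran, V.-H., Bui, V. K., Trinh, V.-H., Lai Ngoc, T., and Nguyen, T. M. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. *ICML*, 2026. arXiv:2606.17830.

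Zhan, K., Li, P., and Wu, L. Analyzing the role of permutation invariance in linear mode connectivity. *AISTATS*, 2025.

Zhao, B., Dehmamy, N., Walters, R., and Yu, R. Understanding mode connectivity via parameter space symmetry. *ICML*, 2025.

---

# Appendix

Appendix A proves the two lemmas on a single head. Appendix B proves the universality theorem. Appendix C proves the results on the whole segment and does not depend on Appendix B.

Throughout, $\mathbf 1_p$ denotes the $p$-th coordinate vector, and heads that are not programmed are left unchanged. Implied constants may depend on the dimensions, the pair, and the data or target network. They never depend on $t$ or on the scale factors being sent to infinity. Score and value tables are stated without the factor $s$ of Lemma 3.1.

## A. Injected Terms and Programmable Heads

**Proof of Lemma 3.1.** Take a polar decomposition $Y=\Omega S$, with $\Omega$ orthogonal and $S$ positive semidefinite. Set $M'=Y+\Omega=\Omega(S+I)$. This matrix is invertible and $\|M'^{-1}\|_{\rm op}\le1$. Expanding the product gives
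$$\begin{aligned}
W_t^V(W_t^O)^\top={}&(1-t)^2W_A^V(W_A^O)^\top+t^2W_B^V(W_B^O)^\top\\
&+s\,W_B^V(Y+\Omega)(W_A^O)^\top+s\,W_A^VM'^{-1}(W_B^O)^\top,
\end{aligned}$$
which is the second identity.

Construct $M$ from $Z$ in the same way. For RoPE, every block of $Z$ is a nonnegative multiple of a rotation, so its orthogonal factor can be chosen in $\mathfrak h$. Then $M\in\mathfrak h$ commutes with $R_\delta$, and the same expansion gives the first identity. ∎

**Proof of Lemma 3.2.** Surjectivity is the nonvanishing of some minor, so one example for each map suffices. Since the $\xi_a$ are independent, their images under each weight matrix can be prescribed freely. Sending them to distinct coordinate vectors settles the value map, and also the score map for APE.

For RoPE, identify $\mathbb R^{d_h}$ and $\mathfrak h$ with $\mathbb C^{d_h/2}$ so that
$$qZR_\delta q'^\top=\operatorname{Re}\sum_jq_jZ_je^{\mathrm i\delta\varphi_j}\overline{q'_j}.$$
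Choose $m^2$ disjoint sets $S_{ab}$, each containing $\ell$ frequency indices. Let $\xi_aW_B^Q$ be the indicator of $\bigcup_bS_{ab}$, and let $\xi_bW_A^K$ be the indicator of $\bigcup_aS_{ab}$. The entry $(a,b,\delta)$ of the table is then
$$\operatorname{Re}\sum_{j\in S_{ab}}Z_je^{\mathrm i\delta\varphi_j}.$$
For each $(a,b)$, the matrix $(e^{\mathrm i\delta\varphi_j})_{0\le\delta<\ell,\,j\in S_{ab}}$ is an invertible Vandermonde matrix. Hence every table is attained. ∎

## B. Proof of Theorem 4.1

**Step 1. The generic set.** We program the first $m$ heads of each layer. For $l<L$, let $y_i^l$ be the first row of $(W_{A,i}^O)^\top$ in layer $l$. Almost every pair has the following properties.

(a) Every programmed head of layer 1 reads the list of all token embeddings of $\theta_A$ and $\theta_B$, together with their position vectors in the APE case.

(b) For $l\ge2$, the vectors $y_1^{l-1},\dots,y_m^{l-1}$ are independent, and every programmed head of layer $l$ reads them.

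(c) On the output space of every programmed head of layer $L$, the map $y\mapsto(yW_A^U,yW_B^U)$ is onto $\mathbb R^{2k}$ and has a nonzero kernel.

The list in (a) has $2V\le m$ entries for RoPE and $2(V+\ell)\le2m$ entries for APE. The lists in (a) and (b) are almost surely independent and do not involve the three matrices used to read them. Lemma 3.2 and Fubini's theorem thus give (a) and (b). Property (c) is a generic rank condition, since $d\ge d_h>2k$. None of these properties involves $\Phi$.

The vectors $y_i^L$ are chosen in Step 5. Until then they are arbitrary fixed vectors in the respective output spaces.

**Step 2. The roles of the heads.** Put $\omega=1+\varepsilon/(2R)$ and $s_q=\omega^q\tau/2$ for $0\le q\le J$. Since $\log\omega\ge\varepsilon/(4R)$, we have $s_J\ge1/2$. Hence $s\in[s_0,s_J]$ whenever $t\in[\tau,1-\tau]$. Let $\bar s_q=(s_{q-1}+s_q)/2$.

Let $b^l_{j,i}\in[0,1]$ be the attention weight that head $i$ of layer $l$ places on position $0$ from position $j$. By causality, $b^l_{0,i}=1$. For $j\ge1$, the intended values are as follows.

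- There are $w$ *gate heads*. In layer 1 they give the complements of the input bits of $(x_0,\dots,x_j)$. In layer $l\ge2$ they give hidden layer $l-1$ of $\Phi$ on this prefix. Unused gates are constant.
- There are $J$ *clock heads*. Clock $q$ gives $\mathbb 1[s>\bar s_q]$.
- The head *one* gives $1$.
- The head *flag* gives $0$. Its weight therefore distinguishes position $0$ from all others.

Shift the thresholds of $\Phi$ slightly so that no gate is tied on a bit vector. Use the coordinate *one* for constant terms. Then, for $l\ge2$, the intended bit of head $i$ is $\mathbb 1[\psi_i^l(b)>0]$, where $b$ is the intended bit vector of the preceding layer and $\psi_i^l$ is a linear functional with $\psi_i^l(b)\ne0$. Clock $q$ copies its predecessor, and no other functional depends on a clock.

**Step 3. The tables.** Let $c$ be a large parameter. All score tables below are multiplied by $c$. The value table of layer $l$ is multiplied by $c^l$.

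*Layer 1.* Before normalization, the input is a convex combination of an $A$-embedding and a $B$-embedding. Unless stated otherwise, a table takes the same value on the $A$- and $B$-versions of its arguments, so it takes this value for all $t$.

The value table of head $i$ sends the embedding of $*$ to $y_i^1$, and all other listed vectors to zero. The scores are the following.

- For *one*, the key $*$ has score $1$. For *flag*, it has score $-1$. All other keys have score $0$.
- For clock $q$, the score of the key $*$ is $\frac12-\bar s_q$ if the query and key embeddings come from different endpoints, and $-\bar s_q$ otherwise. At time $t$ this equals $s-\bar s_q$. Other keys have score $0$.
- For the RoPE input bit $(\delta,a)$, the key $*$ has score $0$ and a key $a$ at offset $\delta$ has score $1$. Every other key has score $-1$.
- For the APE input bit $(j,a)$ with $j\ge1$, a key $a'$ at position $j'$ has score $\mathbb 1[a'=a]+\mathbb 1[j'=j]-\frac32\mathbb 1[a'\ne *]$. This is additive in token and position. It is $0$ at the start token, positive at a match, and negative otherwise.

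In the APE case, position vectors contribute zero on the query side, and also on the key side except in the last item.

*Layers $l\ge2$.* Head $i$ uses the following tables, at every offset:
$$\Big(\sum_{i'}b_{i'}y_{i'}^{l-1},\ \sum_{i'}b'_{i'}y_{i'}^{l-1}\Big)\mapsto\psi_i^l(b)\,b'_{\rm flag},\qquad\qquad\sum_{i'}b'_{i'}y_{i'}^{l-1}\mapsto b'_{\rm flag}\,y_i^l.$$

By (a), (b) and Lemma 3.1, one element of $G$ realizes all these tables.

**Step 4. The limit $c\to\infty$.** For $t\in[\tau,1-\tau]$, pick $q$ with $s\in[s_{q-1},s_q]$. We claim that, uniformly in $t$, $x$ and $j$,
$$z_j^l=c^l\rho_l\Big(\sum_ib^l_{j,i}y_i^l+o(1)\Big),\tag{1}$$
where $\rho_l$ lies between positive constants. We also claim that, for $j\ge1$, every $b^l_{j,i}$ other than clock $q$ tends to its intended bit.

In layer 1, the actual score is $cs\,\nu(z_j^0)\nu(z_{j'}^0)$ times the table entry, plus $O(1)$. The factors $s$ and $\nu$ lie between positive constants. For every head other than clock $q$, either the start token beats all other keys by a positive multiple of $c$, or some other key beats it by such an amount. The first case occurs exactly when the intended bit is $1$. Only position $0$ has a nonzero injected value, namely $cs\,\nu(z_0^0)y_i^1$. All other contributions to the layer are $O(1)$, which proves (1) for $l=1$.

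Suppose the claims hold for layer $l-1$. The vectors $y_i^{l-1}$ are independent and the coordinate *one* tends to $1$. Therefore
$$\operatorname{Norm}(z_j^{l-1})=\nu_j\sum_ib^{l-1}_{j,i}y_i^{l-1}+o(1),$$
with $\nu_j$ between positive constants.

For a query $j\ge1$, the score of position $0$ is $cs\,(\nu_j\nu_0\psi_i^l(b_j^{l-1})+o(1))$. All other scores are $o(c)$, because their flags tend to zero. This proves convergence to the intended bits.

The injected value is $c^ls(\nu_0y_i^l+o(1))$ at position $0$, and $o(c^l)$ elsewhere. The incoming residual is $O(c^{l-1})$, and the background and feedforward outputs are $O(1)$. Thus (1) holds with $\rho_l=s\nu_0$.

**Step 5. The output.** By (c), choose the last-layer vectors of the gate heads and of *one* so that their sum $v_{\rm sig}(x)$, weighted by the intended bits, satisfies
$$v_{\rm sig}(x)W_A^U=v_{\rm sig}(x)W_B^U=\Phi(x).$$
Give *flag* the zero vector.

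Let $D$ be another large parameter. We use the kernels in (c) to control the final normalization. Add to the vector of *one* a kernel vector $v_0$ of norm $Ds_0$. For $q=1,\dots,J$ in turn, give clock $q$ a kernel vector $v_q-v_{q-1}$ such that
$$\langle v_q-v_{q-1},v_{q-1}\rangle\ge0,\qquad\|v_q\|=Ds_q.$$
This is possible by choosing the sign and length of a nonzero kernel vector.

For $s\in[s_{q-1},s_q]$, the sum in (1) at the last position is $v+o(1)$, where
$$v=v_{\rm sig}(x)+v_{\rm pad}$$
and $v_{\rm pad}$ lies on the segment $[v_{q-1},v_q]$. The norm increases along this segment, so $Ds/\|v_{\rm pad}\|\in[\omega^{-1},\omega]$.

Choose the final rescaling $\kappa$ with $\kappa+\kappa^{-1}-2=D/\sqrt d$. Then
$$\gamma_t\,vW_t^U=(1-t+\kappa t)(1-t+t/\kappa)\,\Phi(x)=(1+Ds/\sqrt d)\,\Phi(x).$$
For large fixed $D$ and $c\to\infty$, it follows that
$$f_{\theta_t}(x)=\frac{\sqrt d+Ds}{\|v_{\rm sig}(x)+v_{\rm pad}\|}\,\Phi(x)+o(1).$$
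The vector $v_{\rm sig}$ does not depend on $D$. As $D\to\infty$, the distance from the scalar factor to $[\omega^{-1},\omega]$ therefore tends to zero uniformly. Since $(\omega-1)R=\varepsilon/2$, choosing first $D$ and then $c$ large completes the proof. ∎

## C. Connectivity along the Whole Segment

### C.1 A Lemma on First-Layer Heads

A *word* is a context or the sequence $(*)$. A word $p=(p_0,\dots,p_r)$ with last token $a$ *triggers* a word $x$ if $x$ has the same length and last token as $p$, and $x_j\in\{p_j,a\}$ for every $j$. Every word triggers itself.

Order words by length, then by the number of occurrences of their last token, breaking ties arbitrarily. If $p$ triggers $x\ne p$, then $x$ has strictly more occurrences of $a$. Consequently,
$$\text{if $p$ triggers $x$ or a prefix of $x$, then $p=x$ or $p$ precedes $x$.}\tag{2}$$

**Lemma C.1.** *Suppose a first-layer RoPE head reads the $2V$ token embeddings. Fix a word $p$ with last token $a$, and a vector $y$ in the output space. For any $C,\Lambda>0$, the head can be programmed so that its injected output at the last position of any word $x$ is*
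$$Cs\,\nu_a(t)\,\mathbb 1[p\text{ triggers }x]\,y+O(C/\Lambda),$$
*uniformly for $t\in[0,1]$. Here $\nu_a(t)=\nu((1-t)e_{a,A}+te_{a,B})$ lies between positive constants.*

**Proof.** Use the same tables for $A$- and $B$-embeddings. Give the token $a$ the value $Cy$, and all other tokens the value zero.

Call a key $a'\ne a$ at offset $\delta$ *consistent* if the query token is $a$, $\delta\le r$, and $p_{r-\delta}=a'$. Give score $0$ to keys with token $a$, score $-\Lambda$ to consistent keys, and score $\Lambda$ to all remaining keys.

No key has positive score exactly when $p$ triggers $x$. Indeed, for $a\ne *$, consistency of the start token fixes the length and last token, and consistency of the other keys gives the remaining condition. For $a=*$, every key other than the start token has positive score.

If $p$ triggers $x$, a key with token $a$ is present and all keys with other tokens have negative scores. In either case, since background scores are bounded, the total weight on the token $a$ is
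$$\mathbb 1[p\text{ triggers }x]+O(e^{-\beta\Lambda s})$$
for a constant $\beta>0$. The result follows from $se^{-\beta\Lambda s}\le1/(\beta\Lambda)$. ∎

By Lemma 3.2, the reading hypothesis holds for almost every pair when $d_h\ge8\ell V^2$.

### C.2 Proof of Theorem 5.1

Number the prefixes $p=1,\dots,n$ in the above order. Write $z_p^l(t)$ for the state at the last position of prefix $p$, and $z_{p,A}^l,z_{p,B}^l$ for its endpoint values. We program heads $1,\dots,n$ of the first layer and head $1$ of every later layer. We take $\kappa=1$.

**Step 1. The generic set.** Define vectors $y_p^l$ as follows.

- In layer 1, $y_p^1$ is the first row of $(W^O_{A,p})^\top$.
- For $1<l<L$, $y_p^l$ is row $p$ of $(W^O_{A,1})^\top$ in layer $l$.
- In layer $L$, $y_p^L$ lies in the output space of head $1$ and satisfies $y_p^LW_A^U=y_p^LW_B^U=\mathbf 1_{\operatorname{lab}(p)}$. This is almost surely possible because $d_h\ge2k$. Unlabeled prefixes receive arbitrary labels.

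Let $\mathcal J$ be the list of the $2nV$ first-layer vectors
$$\operatorname{Norm}(e_{a,X})W^V_{X,i}(W^O_{X,i})^\top,\qquad X\in\{A,B\},\quad i\le n,\quad a\text{ a token}.$$
We claim that, for each $l<L$ and almost every pair, the $3n$ vectors $z^l_{p,A},z^l_{p,B},y_p^l$ together with $\mathcal J$ are linearly independent. They are analytic in the parameters, so one example suffices.

Set all feedforward maps, and all value matrices after layer 1, to zero. Since $d\ge6nV$ and $d_h>V$, we can make the embeddings, the list $\mathcal J$, the vectors $y_p^l$, and $2n$ further vectors $o_{p,X}$ jointly independent.

In network $X$, let first-layer head $n+p$ have value $o_{p,X}$ on the last token of $p$ and zero on other tokens. Let its ordinary scores follow the table in the proof of Lemma C.1 with $\Lambda$ large. Such scores exist by Lemma 3.2, after absorbing $Z$ into $W^Q$.

Modulo the embeddings and $\mathcal J$, we then have $z^l_{q,X}=\sum_pT_{qp}o_{p,X}$, where $T_{qp}$ is arbitrarily close to $\mathbb 1[p\text{ triggers }q]$. By (2), the limiting matrix is triangular with unit diagonal. This proves the claim.

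These $3n+2nV\le d_h$ vectors do not depend on the value matrices of layer $l+1$. Their images under $W^V_{B,1}$ of that layer are therefore almost surely independent. Hence there is a linear map $P^l:\mathbb R^d\to\mathbb R^n$, factoring through this matrix, with
$$z^l_{p,A}P^l=z^l_{p,B}P^l=y_p^lP^l=\mathbf 1_p,\qquad\mathcal JP^l=0.\tag{3}$$

**Step 2. The invariant.** For small $\eta>0$, call layer $l$ *$\eta$-controlled* if, for all $t\in[0,1]$ and all $p$,
$$\big\|z_p^l(t)-\lambda z^l_{p,X}-\mu y_p^l-\zeta\big\|\le\eta(\lambda+\mu)\tag{4}$$
for some $X\in\{A,B\}$, $\mu\ge0$, $\lambda$ and $\zeta$ with the following properties.

- Either $\lambda=1$ and $t$ is within $\eta$ of the endpoint $X$, or $\lambda=0$ and $\mu\ge1/\eta$.
- If $l=1$, then $\zeta\in\operatorname{span}\mathcal J$ and $\zeta=O(1)$. Otherwise $\zeta=0$.

Suppose this holds for some $l<L$. By (3), $z_p^lP^l=(\lambda+\mu)(\mathbf 1_p+O(\eta))$. Together with (4), this shows that $\|z_p^l\|$ is comparable to $\lambda+\mu\ge1$. Therefore
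$$\operatorname{Norm}(z_p^l)P^l=r_p(\mathbf 1_p+O(\eta)),\tag{5}$$
where $r_p$ lies between positive constants that do not depend on $\eta$ or on any scale factor.

**Step 3. Tolerances, chosen from the last layer to the first.** For $l\ge2$, leave the scores of head $1$ unchanged. Let its value table be $P^{l-1}$ followed by the linear map
$$\mathbf 1_q\mapsto c_lK_l^{\,q}\,y_q^l,\qquad K_l>1.$$
The scores are bounded, so the self-attention weight $\alpha_{pp}$ is bounded below by a positive constant. Every proper prefix of $p$ has a smaller index than $p$. If layer $l-1$ is $\eta_{l-1}$-controlled, (5) shows that the injected output at $p$ is
$$\mu\big(y_p^l+O(K_l^{-1}+K_l^{\,n}\eta_{l-1})\big),\qquad\mu=c_ls\,\alpha_{pp}r_pK_l^{\,p}.\tag{6}$$
In particular, $\mu$ is at least a positive constant times $c_ls$.

Start from any small $\eta_L$. For $l=L,\dots,2$, choose $K_l$ large and then $\eta_{l-1}$ small, so that the error term inside the parentheses of (6) has norm at most $\eta_l/2$. These choices do not depend on the $c_l$.

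**Step 4. Scales, chosen from the first layer to the last.** In layer 1, apply Lemma C.1 to head $p$ with $y=y_p^1$, $C=c_1^{\,p}$ and $\Lambda=c_1^{\,n+1}$. By (2), the total injected output at $p$ is
$$\mu\big(y_p^1+O(1/c_1)\big)+O(1/c_1),\tag{7}$$
where $\mu$ is at least a positive constant times $c_1s$.

Now fix $l\ge1$. Suppose the scales of all earlier layers have been chosen and those layers are controlled. Let $\hat z_p^l(t)$ be the output of layer $l$ minus its injected output. Because the block is parallel, $F^l$ does not see the injected output. By Lemma 3.1 and continuity, $\hat z_p^l(t)$ is bounded uniformly in $t$ and $c_l$, and
$$\hat z_p^l(t)=z^l_{p,X}+\zeta+o(1)\qquad\text{as $t$ approaches the endpoint $X$},$$
again uniformly in $c_l$. For $l\ge2$ we have $\zeta=0$. For $l=1$, the bounded vector $\zeta\in\operatorname{span}\mathcal J$ accounts for the changed attention weights of the programmed heads.

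Choose end intervals of length at most $\eta_l$ on which this $o(1)$ has norm at most $\eta_l/2$. On these intervals, (6) or (7) gives (4) with $\lambda=1$ for large $c_l$. Outside them, $s$ is bounded below. A sufficiently large $c_l$ then gives $\mu\ge1/\eta_l$ and $\|\hat z_p^l\|\le\eta_l\mu/2$, so (4) holds with $\lambda=0$ and $\zeta=0$. By induction, layer $L$ is $\eta$-controlled, where $\eta=\eta_L$.

**Step 5. The barrier.** By (4), the logits before the final normalization are
$$z_p^L(t)W_t^U=\lambda z^L_{p,X}W_X^U+\mu\mathbf 1_{\operatorname{lab}(p)}+O(\eta(\lambda+\mu)).$$
Consider the gaps between the correct logit and each other logit, for small $\eta$.

If $\lambda=0$, every gap is at least $1/(2\eta)$. If $\lambda=1$, every gap is at least its value at the endpoint $X$ minus $O(\eta)$, and $t$ is within $\eta$ of that endpoint.

The final normalization multiplies the logits by a positive scalar. An example can thus be misclassified only within $\eta$ of an endpoint that also misclassifies it. This gives an error barrier of at most $\eta$, and zero error throughout if both endpoints have zero error. Without the final normalization, the same estimates give a cross-entropy barrier $O(\eta)$. Letting $\eta\to0$ completes the proof. ∎

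### C.3 Proof of Theorem 5.2

**Step 1. The alignment.** Permute the first-layer heads of $\theta_B$ so that the same set $I$ attains $\sigma_N$ in both networks. There are finitely many pairings of heads, so for almost every pair all paired heads read the embeddings.

Number the examples $x^1,\dots,x^N$ in the order of Appendix C.1, and assign one head of $I$ to each. In the output space of the head assigned to $x^i$, choose $y_i$ with
$$y_iW_A^U=y_iW_B^U=\mathbf 1_{\operatorname{lab}(x^i)}.$$
This is almost surely possible because $d_h\ge2k$. Apply Lemma C.1 with $p=x^i$, $y=y_i$, $C=c^i$ and $\Lambda=c^{N+1}$.

By (2), the total injected output at the last position of $x^i$ is
$$c^is\,\big(\nu_a(t)y_i+O(1/c)\big)+O(1/c),\tag{8}$$
where $a$ is the last token of $x^i$. At earlier positions of $x^i$ it is $O(c^{i-1}s+1/c)$.

**Step 2. Three regimes.** Let $c\to\infty$. All estimates are uniform in $t$.

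*(i) Suppose $c^is\ge c^{1/3}$.* Every contribution to the final state other than (8) is bounded. Hence this state is a positive multiple of $y_i+o(1)$, and $x^i$ is classified correctly.

*(ii) Suppose $c^is\le c^{-1/3}$.* Then $t$ is within $o(1)$ of an endpoint $X$, and all injected outputs on $x^i$ are $o(1)$. By Lemma 3.1, the logits differ by $o(1)$ from those of $\theta_X$ with some replacement of the attention matrices in $I$. The set of replacements is compact. If $x^i$ is not counted in $\operatorname{Err}_I(\theta_X)$, its margin has a positive minimum over this set, so $x^i$ is classified correctly for large $c$.

*(iii) Otherwise $c^{-1/3}<c^is<c^{1/3}$.* For each $t$, at most one index $i$ satisfies this.

**Step 3. The barrier.** Fix $t$. If no example is in regime (ii), then $\operatorname{Err}(\theta_t)\le1/N$. Otherwise $t$ is within $o(1)$ of an endpoint $X$, and
$$\operatorname{Err}(\theta_t)\le\operatorname{Err}(\theta_X)+\sigma_N(\theta_X)+\frac1N.$$
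Subtracting the interpolated endpoint errors and letting $c\to\infty$ proves the theorem. ∎
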